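# Square-Root Logit Adjustment Cancels the Decision Boundary Bias of Long-Tailed Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Training on long-tailed data pushes decision boundaries into the tail classes, and post-hoc logit adjustment tries to push them back. Where do the true class boundaries lie in feature space? We answer this for deterministic labels and Sobolev-type kernels, including ReLU neural tangent kernels of every depth on periodic inputs. On the boundary between two classes, the trained feature asymptotically equalizes their frequency-weighted losses. Under the square loss, the two logits there are in the ratio $\sqrt{n_k}:\sqrt{n_j}$, whatever the kernel, dimension or shape of the boundary. Multiplicative logit adjustment with exponent $1/2$ therefore cancels the leading bias of all boundaries at once, and we prove that it has balanced error $O(N^{-2/(d+2)})$ with $N$ samples in dimension $d$. For ReLU kernels and three mutually adjacent classes of different sizes, every other exponent and every additive adjustment has error at least $N^{-1/d}$ up to logarithms, for all weight decay below a constant.

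## 1 Introduction

In long-tailed recognition (LTR), a model is trained with very unequal class sizes $n_1,\dots,n_K$ and evaluated on balanced data. Two inexpensive corrections can be applied after training. Additive logit adjustment (ALA) subtracts a multiple of $\log n_k$ from the $k$-th logit (Menon et al., 2021). Multiplicative logit adjustment (MLA) divides it by $n_k^{\gamma}$ (Kim & Kim, 2020).

Hasegawa & Sato (2025) studied MLA under neural collapse (NC), where the training features of class $k$ concentrate at a point in the direction of its classifier vector $w_k$. They proposed dividing the angle between $w_k$ and $w_j$ in the ratio $\sqrt{n_j}:\sqrt{n_k}$, and showed that MLA with $\gamma=1/2$ approximates this rule. Their ratio makes two Rademacher upper bounds equal. Upper bounds cannot show that a boundary is correctly placed, or that another adjustment is worse, and they left the finite-sample analysis of ALA open. Both issues depend on one question.

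> Which feature does a trained model assign to a point on the true boundary between two classes?

We find that under the square loss this feature converges to

$$\frac{\sqrt{n_k}\,w_k+\sqrt{n_j}\,w_j}{\sqrt{n_k}+\sqrt{n_j}}. \tag{1}$$

The square roots persist with infinitely many samples at fixed class proportions, so they are not a sampling effect. They come from a symmetry. Translating a function does not change its weight decay penalty, so the transition between two classes settles where their weighted losses balance.

**Contribution.**

- We prove this balance for curved boundaries, finite samples and all smooth strongly convex losses, including cross-entropy with feature regularization (Section 4.2).
- For the square loss, we show that the logits cross the level (1) only once along the boundary normal. This gives MLA with $\gamma=1/2$ the rate $N^{-2/(d+2)}$ (Section 4.3).
- We prove that for $d\ge3$ other exponents, and additive adjustments with arbitrary offsets, are polynomially slower. The lower bound extends to exact interpolation (Section 4.4).

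## 2 Related Work

**Logit Adjustment.** ALA is justified by Fisher consistency (Menon et al., 2021), and Xia & Klusowski (2026) give estimation bounds for prior correction. Margin bounds suggest other powers of $n_k$ (Cao et al., 2019). Sharp analyses exist for linear classifiers on high-dimensional Gaussian mixtures (Kini et al., 2021; Mor & Carmon, 2025; Lyu et al., 2025). To our knowledge, neither the law (1) nor a separation in convergence rate between MLA and ALA on the same trained model has appeared in this literature.

**Neural Collapse.** Papyan et al. (2020) identified NC, Galanti et al. (2022) bounded its transfer to test data, and Yang et al. (2022) induced it with a fixed equiangular tight frame (ETF) classifier. These works describe features near the class means. When classes touch, errors come from a thin layer in which the feature travels from one mean to another, and we study that layer. Kühn et al. (2026) study a different boundary layer, in online softmax learning.

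**Wiener–Hopf Equations.** Square-root values at a flat interface are classical. They appear in Kac's (1949) derivation of the arcsine law and in the $\sqrt\epsilon$ law of radiative transfer, which has a proof by a conserved quadratic quantity (Frisch & Frisch, 1975). We borrow that idea and Wiener–Hopf factorization (Krein, 1958). The operators arising from kernels have order greater than two and no maximum principle, so we need a separate argument for single crossing. We also use equivalent kernels (Silverman, 1984), the decay of inverse operators (Brandenburg, 1975; Jaffard, 1990), and interpolants built from bumps (Rakhlin & Zhai, 2019).

## 3 Preliminaries

The input space is the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\ge2$. It is partitioned into class regions $\Omega_1,\dots,\Omega_K$, and $y(x)$ is the label of $x$. The test density $p$ is positive and Lipschitz, and gives each class mass $1/K$. The balanced error $\mathrm{Err}$ is the $p$-measure of the misclassified set.

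The training inputs $x_1,\dots,x_N$ are i.i.d. with density $\bar p(x)=Kq_{y(x)}p(x)$, where $q_k>0$ and $\sum_kq_k=1$. This models class-wise subsampling of a balanced dataset. We write $n_k=Nq_k$ for the expected class sizes.

The classifier consists of fixed unit vectors $w_k\in\mathbb R^m$ with $w_k^\top w_j=\chi$ for $k\ne j$. Here $\chi=0$ for an orthogonal frame and $\chi=-1/(K-1)$ for an ETF.

Each class has a $C^2$ loss $\ell_k:\mathbb R^m\to\mathbb R$ whose Hessian eigenvalues lie between two positive constants. We subtract a constant so that $\min\ell_k=0$, and call the minimizer $\mu_k$. One example is cross-entropy plus a quadratic feature penalty, as used by Hasegawa & Sato (2025). Another is the square loss $\ell_k(v)=\frac12|v-w_k|^2$, for which $\mu_k=w_k$.

**Logit Adjustment.** The logits of a feature $v$ are

$$g_k(v)=\frac{w_k^\top v-\chi}{1-\chi},$$

so that $g_k(w_j)=\mathbf 1\{k=j\}$. An *adjustment* $(\kappa,b)$, with all $\kappa_k>0$, predicts a maximizer of $\kappa_kg_k-b_k$. It may depend on $N$ and on the distribution, but not on the sample. MLA has $\kappa_k=n_k^{-\gamma}$ and $b=0$. An *additive* adjustment has $\kappa_k=1$ and arbitrary $b$, which includes ALA with any coefficient.

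## 4 Main Analysis

Section 4.1 states the assumptions. Section 4.2 determines the features near the true boundaries. Section 4.3 derives the error of MLA, and Section 4.4 compares it with other adjustments. Proofs not given here are in Appendix A.

### 4.1 Preliminaries: Class Regions and Weight Decay

Let $\Gamma=\bigcup_k\partial\Omega_k$, with surface measure $\sigma$. We assume that $\Gamma$ is smooth outside a compact, possibly empty, junction set $J\subset\Gamma$. Precisely, writing $E^r$ for the $r$-neighborhood of $E$, there are constants $C_0$ and $0<c_0<1/2$ with the following properties.

- For all $x$ and $r>0$,
$$\mathrm{vol}(\Gamma^r)\le C_0r,\quad \sigma(B(x,r))\le C_0r^{d-1},\quad \mathrm{vol}(J^r)\le C_0r^2,\quad \sigma(J^r)\le C_0r.$$
- For $z\in\Gamma\setminus J$, put $r(z)=c_0\min\{1,\mathrm{dist}(z,J)\}$. In $B(z,r(z))$, the set $\Gamma$ is a $C^2$ graph over its tangent plane at $z$, with second derivatives bounded by $C_0$. One class $k$ lies on one side and another class $j$ on the other.

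We write $\Gamma_{kj}$ for the set of such points $z$, and $\nu(z)$ for the unit normal pointing into $\Omega_k$. Classes $k,j$ are *adjacent* if $\Gamma_{kj}\neq\emptyset$. Polyhedral partitions and their images under $C^2$ diffeomorphisms satisfy these assumptions.

The feature map $\hat f:\mathbb T^d\to\mathbb R^m$ minimizes

$$\frac1N\sum_{i=1}^N\ell_{y(x_i)}(f(x_i))+\frac\lambda2\|f\|_\Psi^2,\qquad \|f\|_\Psi^2=\sum_{\xi\in2\pi\mathbb Z^d}\Psi(\xi)|\mathcal Ff(\xi)|^2, \tag{2}$$

where $\mathcal F$ is the Fourier transform. We assume that $\Psi$ is positive and even, and that for some $s>d/2$,

$$\Psi(\xi)=|\xi|^{2s}+O\big((1+|\xi|)^{2s-1}\big). \tag{3}$$

Up to a scale factor, this covers periodic Matérn kernels. With $s=(d+1)/2$, it also covers the neural tangent kernel (NTK) of a ReLU network of any depth on sine–cosine encoded inputs (Appendix A.6). There the penalty represents weight decay toward initialization.

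Throughout,

$$\varepsilon=\lambda^{1/(2s)},\qquad \varepsilon_N=(C_1\log N/N)^{1/d},$$

with $C_1$ a sufficiently large constant. Constants $c,C$ may depend on the fixed objects above. They never depend on $N$, $\lambda$ or the adjustment.

### 4.2 Features on the True Class Boundaries

The mechanism is visible for a flat boundary and an arbitrary architecture.

**Proposition 1.** *Let inputs be $(t,x')\in\mathbb R\times\mathbb R^{d-1}$. Let $t$ be uniform on $(0,1)$ in class $k$ and on $(-1,0)$ in class $j$, and let $x'$ be bounded and independent of $t$. Let $f$ be a continuous network whose first layer is affine, with a free bias that does not enter the penalty. Put $\Lambda_l(t)=\mathbb E_{x'}\ell_l(f(t,x'))$. Every local minimizer of the penalized population training loss satisfies*

$$n_k\big(\Lambda_k(0)-\Lambda_k(1)\big)=n_j\big(\Lambda_j(0)-\Lambda_j(-1)\big).$$

*Proof.* Changing the bias replaces $f(t,x')$ by $f(t+\tau,x')$ at no cost in the penalty. The loss becomes $q_k\int_\tau^{1+\tau}\Lambda_k+q_j\int_{-1+\tau}^{\tau}\Lambda_j$, and its derivative must vanish at $\tau=0$. ∎

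If the features collapse far from the boundary, the terms at $\pm1$ vanish. For the square loss, the root-mean-square distances from boundary features to $w_k$ and $w_j$ are then in the ratio $\sqrt{n_j}:\sqrt{n_k}$. For the model (2), the balance holds locally along every boundary.

**Theorem 1 (Boundary law).** *For each adjacent pair there is a bounded $C^1$ curve $U_{kj}:\mathbb R\to\mathbb R^m$ from $\mu_j$ to $\mu_k$, independent of $N$ and $\lambda$, which satisfies*

$$n_k\,\ell_k(U_{kj}(0))=n_j\,\ell_j(U_{kj}(0)) \tag{4}$$

*and has the following property. For $z\in\Gamma_{kj}$, let $U_z(t)=U_{kj}(p(z)^{1/(2s)}t)$ and*

$$\omega_T(z)=\min\Big\{1,\ \sup_{|t|\le T}\big|\hat f(z+\varepsilon t\nu(z))-U_z(t)\big|\Big\}.$$

*Then for all $T>0$ and $\varepsilon_N\le\varepsilon\le1$,*

$$\mathbb E\int_{\Gamma_{kj}}\omega_T\,d\sigma\le C_T\big(\varepsilon+(N\varepsilon^d)^{-1/2}\big). \tag{5}$$

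*Moreover, $\mathbb E\frac1N\sum_i|\hat f(x_i)-\mu_{y(x_i)}|^2\le C\varepsilon$. For the square loss, $U_{kj}(0)$ is the point (1).*

Thus the training features collapse as $\varepsilon\to0$, and the transition between classes occupies a layer of width of order $\varepsilon$. For a general loss, (4) shows that $\sqrt{n_k}\,|U_{kj}(0)-\mu_k|$ and $\sqrt{n_j}\,|U_{kj}(0)-\mu_j|$ agree up to a factor that depends only on the Hessian bounds.

### 4.3 MLA Corrects All Decision Boundaries at Once

From here on we use the square loss. Put

$$u_{kj}=\frac{\sqrt{n_k}}{\sqrt{n_k}+\sqrt{n_j}}.$$

At the point (1), the logits are $g_k=u_{kj}$, $g_j=u_{jk}$, and zero for all other classes. MLA places its decision boundary there if $\kappa_ku_{kj}=\kappa_ju_{jk}$. These are up to $K(K-1)/2$ equations in $K$ unknowns, and $\kappa_k=n_k^{-1/2}$ solves all of them exactly.

This alone does not bound the error. Kernel fits can oscillate near a jump, and an oscillation could produce a second, false boundary. The next result excludes this for every smoothness and every imbalance ratio.

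**Proposition 2 (Single crossing).** *We have $U_{kj}(t)=w_j+u(t)(w_k-w_j)$, where $u(0)=u_{kj}$, $u'(0)>0$, and $u(t)-u(0)$ has the sign of $t$ for all $t\neq0$.*

**Theorem 2 (Error of MLA).** *For $\varepsilon_N\le\varepsilon\le1$, MLA with $\gamma=1/2$ satisfies*

$$\mathbb E\,\mathrm{Err}\le C\varepsilon\big(\varepsilon+(N\varepsilon^d)^{-1/2}\big).$$

*In particular, $\lambda=N^{-2s/(d+2)}$ gives $\mathbb E\,\mathrm{Err}\le CN^{-2/(d+2)}$.*

For $d\ge3$, this error is much smaller than the spacing $N^{-1/d}$ of the training points.

### 4.4 Discussion: Comparison with ALA and Other Exponents

Define the *mismatch* of an adjustment by

$$\Delta(\kappa,b)=\max_{k,j\text{ adjacent}}\frac{|(\kappa_ku_{kj}-b_k)-(\kappa_ju_{jk}-b_j)|}{\kappa_k+\kappa_j}.$$

A positive mismatch displaces a boundary by a fixed fraction of the layer width. Reducing the weight decay makes the layer thinner, but eventually a single sample can move the boundary across it.

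**Theorem 3 (Lower bounds).** *The following hold for all sufficiently large $N$.*

*(a) For each $\Delta_0>0$ there are $c',\varepsilon_0>0$ such that every adjustment with $\Delta\ge\Delta_0$ has $\mathbb E\,\mathrm{Err}\ge c'\varepsilon$ whenever $\varepsilon_N\le\varepsilon\le\varepsilon_0$. The threshold on $N$ may depend on $\Delta_0$.*

*(b) Suppose $s<d$. For $0\le\varepsilon\le\varepsilon_N$, every adjustment has $\mathbb E\,\mathrm{Err}\ge N^{-1/d}(\log N)^{-C}$. Here $\lambda=0$ means minimum-norm interpolation, which gives exact NC.*

**Corollary 1.** *Let $d\ge3$ and $d/2<s<d$, as for the ReLU NTK. Suppose that three classes of distinct sizes are pairwise adjacent. Then there is $\lambda_0>0$ such that, for large $N$,*

$$\inf_{0\le\lambda\le\lambda_0}\ \inf_{\text{additive adjustments}}\mathbb E\,\mathrm{Err}\ \ge\ N^{-1/d}(\log N)^{-C}.$$

*The same bound holds for MLA with any fixed $\gamma\ne1/2$, with $\lambda_0$ depending on $\gamma$. All these methods are polynomially slower than MLA with $\gamma=1/2$.*

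*Proof.* By Theorem 3, it suffices to bound the mismatch from below. For MLA, the pair $(k,j)$ contributes $|u_{kj}-n_k^\gamma/(n_k^\gamma+n_j^\gamma)|$. This is a positive constant if $\gamma\neq1/2$ and $q_k\ne q_j$.

For an additive adjustment, the pair contributes $\frac12|d_{kj}-(b_k-b_j)|$, where

$$d_{kj}=u_{kj}-u_{jk}=\tanh\Big(\frac14\log\frac{n_k}{n_j}\Big).$$

Label the three classes $1,2,3$. The differences $b_k-b_j$ sum to zero around this triangle, whereas the addition formula for $\tanh$ gives $d_{12}+d_{23}+d_{31}=-d_{12}d_{23}d_{31}$. Hence $\Delta\ge|d_{12}d_{23}d_{31}|/6>0$ for every $b$. ∎

Square-loss logits estimate class probabilities, so the Fisher-consistent correction is $\gamma=1$. Corollary 1 shows that it has a suboptimal rate. At imbalance ratio $100$, the tail logit on the true boundary is $1/11$. The unadjusted rule cuts at $1/2$, and the Fisher-consistent rule cuts at $1/101$.

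For an ETF, exact cancellation requires the centering by $\chi$ in the logits. Without it, MLA with $\gamma=1/2$ has mismatch $\max|d_{kj}|/K$, taken over adjacent pairs. This vanishes in the large-$K$ limit considered by Hasegawa & Sato (2025).

## 5 Conclusion

We determined where long-tailed training maps the true class boundaries. The frequency-weighted losses balance there, and under the square loss this makes $n_k^{-1/2}$ the exact correction for every pair of classes. The correction improves the convergence rate in a way that additive offsets cannot match.

Several limitations remain. Labels are deterministic, and $d$, $K$ and the imbalance ratio are fixed. Outside the kernel regime we have only Proposition 1, and the rate comparison is proved only for the square loss. We compare post-hoc rules and do not claim optimality among all learning algorithms. We report no experiments, and the theory does not account for the tuned exponents other than $1/2$ that are observed on image benchmarks.

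## A Proof

### A.1 Four Lemmas

Note that $s>1$. Write $\langle x\rangle=1+|x|$ and $L=(-\nabla^2)^s$ for the fractional Laplacian. Fix $0<a<A$ such that the Hessian of $Kq_kp(x)\ell_k$ has eigenvalues in $[a,A]$ for all $k$ and $x$. Define $G$ on $\mathbb R^d$ by $\mathcal FG(\xi)=(A+|\xi|^{2s})^{-1}$. Then

$$|G(x)|\le C\langle x\rangle^{-d-2s}\le C\langle x\rangle^{-d-2}.$$

Indeed, $G$ is bounded because $2s>d$. The derivatives of order $n$ of $\mathcal FG-1/A$ are $O(|\xi|^{2s-n})$ near zero, and those of $\mathcal FG$ are $O(|\xi|^{-2s-n})$ at infinity. Integration by parts on dyadic shells gives the decay.

For bounded $V$ and $F$, the equation $LV+F=0$ will mean

$$V=G*(AV-F). \tag{6}$$

Constants satisfy it with $F=0$. For functions of one variable $t=\nu^\top x$, it reduces to the same equation with the one-dimensional kernel whose transform is $(A+|\xi|^{2s})^{-1}$.

**Lemma 1 (Localization).** *Let $H(x)$ be a measurable field of symmetric matrices with eigenvalues in $[a,A]$. If $e$ and $r$ are bounded and $Le+He=r$, then*

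$$|e(x)|\le C\int\langle x-x'\rangle^{-d-2}|r(x')|\,dx',$$

*with $C$ independent of $H$.*

*Proof.* We follow the method of Brandenburg and Jaffard. Let $M$ be the operator with kernel $G(x-x')(A-H(x'))$. Then $e=Me+G*r$, and $\|M\|_{L^2\to L^2}\le\varrho:=1-a/A<1$. Put

$$\tau_n=\sup_{x,x'}\langle x-x'\rangle^{d+2}|M^n(x,x')|,$$

and let $S_n$ be the supremum of the $L^1$ norms of the rows and columns of $M^n$. The inequality $\langle x+x'\rangle^{d+2}\le C(\langle x\rangle^{d+2}+\langle x'\rangle^{d+2})$ gives

$$\tau_{2n}\le C\tau_nS_n,\qquad \tau_{n+n'}\le C_2\tau_n\tau_{n'}.$$

The rows and columns of $M^n$ have $L^2$ norm at most $C\varrho^n$. Splitting at $|x-x'|=R$ therefore gives $S_n\le C(R^{d/2}\varrho^n+R^{-2}\tau_n)$. Optimizing $R$ yields $S_n\le C\varrho^{n\vartheta}\tau_n^{1-\vartheta}$ with $\vartheta=4/(d+4)$. Hence

$$\tau_{2n}/\varrho^{2n}\le C(\tau_n/\varrho^n)^{2-\vartheta}.$$

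Along $n=2^i$, we get $\log(\tau_n/\varrho^n)\le C(2-\vartheta)^i=o(n)$. So $C_2\tau_{n_0}\le1/2$ for some $n_0$ independent of $H$, and submultiplicativity gives $\sum_n\tau_n\le C$. Thus $M^ne\to0$ uniformly, and $e=\sum_{n\ge0}M^n(G*r)$ obeys the stated bound. ∎

**Lemma 2 (Flat boundary).** *For $\alpha,\beta>0$ there is a bounded $C^1$ curve $U$ from $\mu_j$ to $\mu_k$ such that*

$$LU+F=0,\qquad F=\alpha\mathbf 1_{t>0}\nabla\ell_k(U)+\beta\mathbf 1_{t<0}\nabla\ell_j(U), \tag{7}$$

*and $\alpha\ell_k(U(0))=\beta\ell_j(U(0))$. For $c>0$, the curve $U(ct)$ solves (7) with weights $c^{2s}\alpha$ and $c^{2s}\beta$.*

*Proof.* Let $U_0$ be smooth, equal to $\mu_j$ for $t\le-1$ and to $\mu_k$ for $t\ge1$. On $U_0+H^s(\mathbb R)$, minimize

$$\tfrac12\|U'\|^2_{\dot H^{s-1}}+\alpha\int_0^\infty\ell_k(U)+\beta\int_{-\infty}^0\ell_j(U).$$

This functional is continuous and strongly convex, so a minimizer exists. Its Euler–Lagrange equation is $|\xi|^{2s}\mathcal F(U')/(i\xi)+\mathcal FF=0$, which has the stated scaling. Since $F\in L^2$, we get $U-U_0\in H^{2s}\subset C^1$. The two sides of (6), with $V=U$, have the same derivative and the same limit at $-\infty$, so (7) holds.

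By Plancherel's theorem, $\int F^\top U'$ is a multiple of $\int|\xi|^{2s}\xi^{-1}|\mathcal F(U')|^2d\xi$. The integrand is integrable and odd, so the integral vanishes. Direct integration gives $\int F^\top U'=\beta\ell_j(U(0))-\alpha\ell_k(U(0))$. ∎

We define $U_{kj}$ by taking $\alpha=Kq_k$ and $\beta=Kq_j$. Then (4) holds, and $U_z$ solves (7) with weights $Kq_kp(z)$ and $Kq_jp(z)$.

On the torus, put $|e|_s^2=\sum_\xi|\xi|^{2s}|\mathcal Fe|^2$. Let $f_0$ minimize the population objective $\int\bar p\,\ell_y(f)+\frac12\varepsilon^{2s}|f|_s^2$ over $H^s$.

**Lemma 3 (Curved boundaries).** *For $0<\varepsilon\le1$, $x\in\mathbb T^d$ and $z\in\Gamma\setminus J$,*

$$|f_0(x)-\mu_{y(x)}|\le C\big(1+\mathrm{dist}(x,\Gamma)/\varepsilon\big)^{-2}, \tag{8}$$

$$\sup_{|t|\le T}|f_0(z+\varepsilon t\nu)-U_z(t)|\le C_T\big(\varepsilon+(1+r(z)/\varepsilon)^{-2}\big). \tag{9}$$

*Also, $\int|f_0-\mu_y|^2+\varepsilon^{2s}\|f_0\|_{H^s}^2\le C\varepsilon$.*

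*Proof.* Fix any center $z$, lift to $\mathbb R^d$, and put $W(x)=f_0(z+\varepsilon x)$. This function is bounded because $s>d/2$. The Euler–Lagrange equation, written in Fourier series, gives $LW+\bar p\,\nabla\ell_y(W)=0$, with $\bar p$ and $y$ evaluated at $z+\varepsilon x$.

Suppose $LV+F=0$ with $V,F$ bounded. Then $e=W-V$ satisfies the hypothesis of Lemma 1 with

$$H=\bar p\int_0^1\mathrm{Hess}\,\ell_y(V+\tau e)\,d\tau$$

and source $F-\bar p\,\nabla\ell_y(V)$.

First take $V=\mu_{y(z)}$. The source is bounded and vanishes for $|x|<\mathrm{dist}(z,\Gamma)/\varepsilon$. This proves (8).

Next take $z\in\Gamma\setminus J$ and $V(x)=U_z(\nu^\top x)$. Let $x_\parallel$ be the tangential part of $x$. The source is bounded in norm by

$$C\Big(\varepsilon|x|+\mathbf 1\{|\nu^\top x|\le C\varepsilon|x_\parallel|^2\}+\mathbf 1\{|x|\ge r(z)/\varepsilon\}\Big).$$

The three terms account for the variation of $p$, the region between $\Gamma$ and its tangent plane, and the exterior of $B(z,r(z))$. Their integrals against $\langle x\rangle^{-d-2}$ are at most $C\varepsilon$, $C\varepsilon$ and $C(1+r(z)/\varepsilon)^{-2}$. Since $\langle t\nu-x\rangle^{-d-2}\le C_T\langle x\rangle^{-d-2}$, (9) follows.

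Finally, (8) and $\mathrm{vol}(\Gamma^r)\le C_0r$ give $|f_0|\le C$ and $\int|f_0-\mu_y|\le C\varepsilon$. Testing the Euler–Lagrange equation against $f_0$ gives $\varepsilon^{2s}|f_0|_s^2=-\int\bar p\,\nabla\ell_y(f_0)^\top f_0\le C\varepsilon$. ∎

To pass to finite samples, define

$$\|e\|_\varepsilon^2=\|e\|_{L^2}^2+\varepsilon^{2s}|e|_s^2,\qquad \|e\|_N^2=\frac1N\sum_i|e(x_i)|^2.$$

By (3) and positivity of $\Psi$, the norm $\|\cdot\|_\Psi$ is equivalent to the $H^s$ norm. Fix $0<\eta<\min\{1,s-d/2\}$ and $T\ge\sqrt d$. Let

$$[e]_{x,\varepsilon}=\sup_{B(x,T\varepsilon)}|e|+\varepsilon^\eta\,|e|_{C^\eta(B(x,T\varepsilon))},$$

where the last factor is the Hölder seminorm. Tile the torus by equal cubes $Q$ with side in $[\varepsilon/2,\varepsilon]$. Rescaling the local Sobolev embedding $H^s\subset C^\eta$ and summing over enlarged cubes, which have bounded overlap, gives

$$\sum_Q\varepsilon^d\sup_{x\in Q}[e]_{x,\varepsilon}^2\le C_T\|e\|_\varepsilon^2. \tag{10}$$

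Since $\sigma(Q)\le C\varepsilon^{d-1}$, it follows that

$$\int_\Gamma[e]_{z,\varepsilon}^2\,d\sigma(z)\le C_T\,\varepsilon^{-1}\|e\|_\varepsilon^2. \tag{11}$$

**Lemma 4 (Sampling).** *For $\varepsilon_N\le\varepsilon\le1$, there is an event $\mathcal E$ of probability at least $1-1/N$ on which*

$$\|e\|_\varepsilon^2\le C\big(\|e\|_N^2+\varepsilon^{2s}\|e\|_\Psi^2\big)\quad\text{for all }e\in H^s. \tag{12}$$

*Moreover,*

$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\hat f-f_0\|_\varepsilon^2\big]\le C\varepsilon\big(\varepsilon^2+(N\varepsilon^d)^{-1}\big). \tag{13}$$

*Proof.* Split each $Q$ into $n^d$ equal subcubes, for a constant $n$. Let $\mathcal E$ be the event that every subcube contains at least half its expected number of samples. On $\mathcal E$, compare $e$ on each subcube with its values at the samples there. By (10) with $T=\sqrt d$,

$$\|e\|_{L^2}^2\le C\|e\|_N^2+Cn^{-2\eta}\|e\|_\varepsilon^2.$$

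Taking $n$ large gives (12). Chernoff's bound gives $\Pr(\mathcal E^c)\le C\varepsilon^{-d}\exp(-cN\varepsilon^d)$, which is at most $1/N$ when $C_1$ is large.

Let $\Phi$ be the derivative of the objective (2) at $f_0$. By strong convexity and (12), on $\mathcal E$ we have $\|\hat f-f_0\|_\varepsilon\le C\|\Phi\|$, where $\|\Phi\|$ is the norm dual to $\|\cdot\|_\varepsilon$. Subtracting the Euler–Lagrange equation of $f_0$ gives

$$\Phi(e)=\Big(\frac1N\sum_i\nabla\ell_{y(x_i)}(f_0(x_i))^\top e(x_i)-\int\bar p\,\nabla\ell_y(f_0)^\top e\Big)+\varepsilon^{2s}\sum_\xi(\Psi-|\xi|^{2s})\,\mathcal Ff_0\cdot\overline{\mathcal Fe}.$$

The first term is an average of i.i.d. centered elements of a Hilbert space. Point evaluation has squared norm at most $C\varepsilon^{-d}$ by (10). By Lemma 3, the expected squared norm of this term is therefore at most

$$\frac{C}{N\varepsilon^{d}}\int|f_0-\mu_y|^2\le \frac{C\varepsilon}{N\varepsilon^d}.$$

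By (3) and Lemma 3, the second term has absolute value at most

$$C\varepsilon\cdot\varepsilon^s\|f_0\|_{H^s}\cdot\varepsilon^{s-1}\|e\|_{H^{s-1}}\le C\varepsilon^{3/2}\|e\|_\varepsilon.$$

These two bounds prove (13). ∎

### A.2 Proof of Theorem 1

Equation (4) was proved in Lemma 2. We may assume $T\ge\sqrt d$. Because $\sigma(J^r)\le C_0r$, the right side of (9) has integral at most $C_T\varepsilon$ over $\Gamma$. By (11), (13) and the Cauchy–Schwarz inequality,

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\int_\Gamma[\hat f-f_0]_{z,\varepsilon}\,d\sigma\Big]\le C_T\big(\varepsilon+(N\varepsilon^d)^{-1/2}\big).$$

The complement of $\mathcal E$ contributes at most $C/N$, since $\omega_T\le1$. This proves (5).

By Lemma 3, the objective (2) has expectation at most $C\varepsilon$ at $f_0$, and hence also at $\hat f$. Since $\ell_k(v)\ge c|v-\mu_k|^2$, the bound on training features follows. The value (1) is part of Proposition 2, proved next. ∎

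### A.3 Proof of Proposition 2

We construct a bounded scalar solution of

$$Lu+F=0,\qquad F=\alpha(u-1)\mathbf 1_{t>0}+\beta u\mathbf 1_{t<0}. \tag{14}$$

Then $w_j+u(w_k-w_j)$ solves (7), and it equals $U_{kj}$ by Lemma 1 with zero source. The lemma applies because $p$ takes the value $1$, so $\alpha,\beta\in[a,A]$.

*Step 1: reduction.* Let $v$ be continuous and integrable, with restrictions $v_\pm$ to the two half-lines. Suppose that

$$(\alpha+|\xi|^{2s})\mathcal Fv_++(\beta+|\xi|^{2s})\mathcal Fv_-=\sqrt{\alpha\beta},\qquad \int v_-=\frac{\sqrt\alpha}{\sqrt\alpha+\sqrt\beta}. \tag{15}$$

Put $u(t)=\int_{-\infty}^tv$, so that $u(0)=u_{kj}$. The jump of $F$ at zero is $\alpha(u(0)-1)-\beta u(0)=-\sqrt{\alpha\beta}$. Thus (15) says that $|\xi|^{2s}\mathcal Fv+\mathcal F(F')=0$. The two sides of (6), with $V=u$, then have equal derivatives and vanish at $-\infty$. So $u$ solves (14).

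If $\alpha=\beta$, take $\mathcal Fv=\alpha/(\alpha+|\xi|^{2s})$. Then $v(0)>0$ and

$$u(t)-\frac12=\frac1\pi\int_0^\infty\sin(t\xi)\,\frac{\mathcal Fv(\xi)}{\xi}\,d\xi.$$

This has the sign of $t$, because $\mathcal Fv(\xi)/\xi$ is positive and strictly decreasing. The map $u(t)\mapsto1-u(-t)$ exchanges $\alpha$ and $\beta$, so it remains to treat $\beta>\alpha$.

*Step 2: factorization.* Define

$$\varphi(\xi)=\log\frac{\beta+|\xi|^{2s}}{\alpha+|\xi|^{2s}},\qquad \rho(t)=\frac1\pi\int_0^\infty\varphi(\xi)\cos(t\xi)\,d\xi.$$

Since $\varphi\in H^1$ and $\langle\xi\rangle\varphi\in L^1$, the function $\rho$ is integrable, bounded and $C^1$. Also $\rho(0)>0$. Let $\rho_+=\rho\mathbf 1_{t>0}$ and

$$Z_\pm=\sum_{n\ge1}\frac{(\pm\rho_+)^{*n}}{n!},\qquad R=\exp(\mathcal F\rho_+).$$

The series converge in $L^1$ and uniformly. Hence $Z_\pm$ are continuous on $(0,\infty)$, with $Z_\pm(0+)=\pm\rho(0)$. We have

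$$1+\mathcal FZ_\pm=R^{\pm1},\qquad |R|^2=e^{\varphi},\qquad R(0)=\sqrt{\beta/\alpha}.$$

Put $c_*=\sqrt{\alpha\beta}/(\beta-\alpha)$. For $t>0$, set $v(t)=c_*Z_+(t)$ and $v(-t)=-c_*Z_-(t)$. Then $v$ extends continuously to zero, with $v(0)=c_*\rho(0)>0$, and

$$\mathcal Fv_+=c_*(R-1),\qquad \mathcal Fv_-=c_*(1-1/\overline R).$$

The identity $(\alpha+|\xi|^{2s})R=(\beta+|\xi|^{2s})/\overline R$ gives the first equation in (15). The value of $R(0)$ gives the second.

*Step 3: single crossing.* Let $Y_\pm(t)=1+\int_0^tZ_\pm$. For $t>0$,

$$u(\pm t)-u(0)=c_*(Y_\pm(t)-1),$$

so we must show that $Y_-<1<Y_+$.

Multiplication by $t$ is a derivation for convolution, so $tZ_\pm=\pm\big(t\rho_++(t\rho_+)*Z_\pm\big)$. After integration by parts, this reads

$$tY_\pm'(t)=\pm\int_0^tP(t-r)Y_\pm(r)\,dr,\qquad P=(t\rho)'. \tag{16}$$

Another integration by parts gives

$$P(t)=\frac1\pi\int_0^\infty\big(-\xi\varphi'(\xi)\big)\cos(t\xi)\,d\xi.$$

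Since $\beta>\alpha$, we have $-\xi\varphi'(\xi)>0$ for $\xi>0$, so $P$ is a positive definite function. Multiply (16) by $2Y_\pm$, integrate, and symmetrize the double integral:

$$tY_\pm(t)^2-\int_0^tY_\pm^2=\pm\frac1\pi\int_0^\infty\big(-\xi\varphi'(\xi)\big)\Big|\int_0^te^{i\xi r}Y_\pm(r)\,dr\Big|^2d\xi. \tag{17}$$

The integral on the right is strictly positive, because $Y_\pm$ is continuous and $Y_\pm(0)=1$.

Let $m_\pm(t)=t^{-1}\int_0^tY_\pm^2$, so that $m_\pm(0+)=1$. The left side of (17) equals both $t^2m_\pm'$ and $t(Y_\pm^2-m_\pm)$. Therefore, for all $t>0$,

$$Y_+^2>m_+>1,\qquad Y_-^2<m_-<1.$$

Continuity and $Y_+(0)=1$ give $Y_+>1$, and the second chain gives $Y_-<1$. ∎

### A.4 Proof of Theorem 2

We use the equivalent factors $\kappa_k=q_k^{-1/2}$. Every feature within a fixed distance $c$ of $w_k$ is assigned to class $k$. By (8), we can fix $T$ so that $|f_0-w_y|\le c/2$ outside $\Gamma^{T\varepsilon}$. The set $\Gamma$ has volume zero, and the remaining inputs are of three kinds.

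*Inputs outside $\Gamma^{T\varepsilon}$.* An error requires $|\hat f-f_0|\ge c/2$. By (13) and Chebyshev's inequality, the expected volume of these errors is at most $C\varepsilon(\varepsilon^2+(N\varepsilon^d)^{-1})+1/N$.

*Inputs in $J^{T\varepsilon}$.* Their volume is at most $C\varepsilon^2$.

*All other inputs.* Such an $x$ has a nearest boundary point $z$ in some $\Gamma_{kj}$, so $x=z+\varepsilon t\nu(z)$ with $0<|t|\le T$. The segment from $z$ to $x$ meets $\Gamma$ only at $z$. Hence the label of $x$ is $k$ if $t>0$ and $j$ if $t<0$.

By Proposition 2 and compactness, at the feature $U_z(t)$ the correct score exceeds that of the other class in the pair by at least $c|t|$. It is also bounded below by a positive constant, while the remaining scores are zero. An error at $x$ therefore requires $|t|\le C\omega_T(z)$.

The map $(z,t)\mapsto z+\varepsilon t\nu(z)$ has Jacobian at most $C\varepsilon$. So these errors have volume at most $C\varepsilon\int_\Gamma\omega_T\,d\sigma$, which we bound by (5).

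Adding the three bounds, and using $N\varepsilon^d\ge1$ and $1/N\le\varepsilon^2$, proves the theorem. ∎

### A.5 Proof of Theorem 3

For an adjacent pair, define the affine function

$$D(v)=\frac{(\kappa_kg_k(v)-b_k)-(\kappa_jg_j(v)-b_j)}{\kappa_k+\kappa_j}.$$

It is $1$-Lipschitz, and $D(w_k)-D(w_j)=1$. Class $j$ is never predicted where $D>0$, and class $k$ is never predicted where $D<0$. For each adjacent pair, fix a small compact patch $\Gamma'\subset\Gamma_{kj}$ of positive area.

**Part (a).** We may assume $\Delta_0\le1$. Choose a pair with $|D(U_{kj}(0))|\ge\Delta_0$. There is $t_0\in(0,1]$ such that $|U_z(t)-U_z(0)|\le\Delta_0/3$ for all $|t|\le t_0$ and all $z$.

If $\omega_1(z)\le\Delta_0/3$, then $D(\hat f)$ has a constant nonzero sign on the segment $\{z+\varepsilon t\nu:|t|\le t_0\}$. For $z\in\Gamma'$ and small $\varepsilon$, the two halves of this segment lie in $\Omega_k$ and $\Omega_j$, so one half is misclassified.

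By (5) and Markov's inequality, such points $z\in\Gamma'$ have expected area at least $\sigma(\Gamma')/2$ once $\varepsilon_0$ is small and $N$ is large. For small $\varepsilon$, normal coordinates over $\Gamma'$ are injective, with Jacobian at least $\varepsilon/2$. Thus $\mathbb E\,\mathrm{Err}\ge ct_0\varepsilon$.

**Part (b).** We show that one sample near the boundary often causes a nearby region to be misclassified. Let $h=N^{-1/d}$ and $\bar\varepsilon=\varepsilon_{N-1}\ge\varepsilon_N$. Write $X\lesssim Y$ for $X\le(\log N)^CY$.

Let $S$ consist of the first $N-1$ samples, and let $f_S$ be the solution of (2) with the last summand removed. In this proof, $\|\cdot\|_N$ also omits that summand. Let $\mathcal E$ be the event of Lemma 4 for $S$ at scale $\bar\varepsilon$, and take $T=\sqrt d$.

*Step 1: regularity of $f_S$.* Let $F$ be a mollification of $x\mapsto w_{y(x)}$ with radius $h$. It equals $w_y$ outside $\Gamma^h$, and its derivatives of order $n$ are $O(h^{-n})$. Interpolating between positive integer orders gives $\|F\|_\Psi^2\le Ch^{1-2s}$.

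For each $x_i\in S\cap\Gamma^h$, let $r_i$ be the smaller of $h$ and half the distance to the nearest other point of $S$. Add to $F$ a rescaled smooth bump of radius $r_i$ and bounded amplitude that corrects the value at $x_i$. The result $\tilde F$ interpolates $S$.

The bumps have disjoint supports, so at most two of them contribute to any pair of points in the Slobodeckij formula for the $H^s$ norm. Hence

$$\|\tilde F\|_\Psi^2\le Ch^{1-2s}+C\sum_ir_i^{d-2s}.$$

For $r\le h$, we have $\Pr(r_i<r\mid x_i)\le C(r/h)^d$. Since $2s-d<d$, each summand has conditional mean at most $Ch^{d-2s}$. The expected number of summands is at most $CNh$. Therefore $\mathbb E\|\tilde F\|_\Psi^2\le Ch^{1-2s}$.

Optimality gives $\|f_S\|_\Psi\le\|\tilde F\|_\Psi$ and $\|f_S-w_y\|_N^2\le\lambda\|\tilde F\|_\Psi^2$, including when $\lambda=0$. Also $\mathbb E\|F-w_y\|_N^2\le Ch$. So (12) yields $\mathbb E[\mathbf 1_{\mathcal E}\|f_S-F\|_{\bar\varepsilon}^2]\lesssim h$. By (11) and the bound $[F]_{z,\bar\varepsilon}\lesssim1$,

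$$\mathbb E\Big[\mathbf 1_{\mathcal E}\int_{\Gamma'}[f_S]_{z,\bar\varepsilon}^2\,d\sigma\Big]\lesssim1.$$

Call $z\in\Gamma'$ *good* if $\mathcal E$ holds, $B(z,2h)$ contains no point of $S$, and $[f_S]_{z,\bar\varepsilon}\le(\log N)^{C_3}$. The ball is empty with probability at least $c$. For a large constant $C_3$, Markov's inequality therefore gives

$$\int_{\Gamma'}\Pr(z\text{ is good})\,d\sigma\ge c. \tag{18}$$

*Step 2: adding one sample.* Fix a good $z$. Let $B=B(z,\delta h)$, where $\delta\le1$ will be chosen below. The bounds preceding that choice are uniform in $\delta$.

Let $\mathcal K$ be the reproducing kernel of scalar $H^s$ with the norm $\|e\|_*^2=\|e\|_\Psi^2+\lambda^{-1}\|e\|_N^2$. For $\lambda=0$, use the norm $\|\cdot\|_\Psi$ on the functions vanishing on $S$. If $x_N$ has label $l$, completing the square gives

$$\hat f(x)=f_S(x)+\frac{\mathcal K(x,x_N)}{N\lambda+\mathcal K(x_N,x_N)}\big(w_l-f_S(x_N)\big). \tag{19}$$

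For $x\in B$, a bump of radius $h$ centered at $x$ vanishes on $S$. Hence $\mathcal K(x,x)\ge ch^{2s-d}$. We also have $N\lambda\lesssim h^{2s-d}$, so

$$\theta:=\frac{\mathcal K(z,z)}{N\lambda+\mathcal K(z,z)}\ge(\log N)^{-C}.$$

Since $\lambda\le\bar\varepsilon^{2s}$, (12) gives $\|e\|_{\bar\varepsilon}\le C\bar\varepsilon^s\|e\|_*$. Then (10) gives $[e]_{z,\bar\varepsilon}\lesssim h^{s-d/2}\|e\|_*$. So evaluations at points of $B$ have dual norm $\lesssim h^{s-d/2}$, and their differences have dual norm $\lesssim\delta^\eta h^{s-d/2}$. Consequently,

$$|\mathcal K(x,x')-\mathcal K(z,z)|\lesssim\delta^\eta h^{2s-d}\qquad(x,x'\in B).$$

For $x_N\in B\cap\Omega_l$, equation (19) now gives

$$\sup_{x\in B}\big|\hat f(x)-(1-\theta)f_S(z)-\theta w_l\big|\lesssim\delta^\eta.$$

Choose $\delta=(\log N)^{-C_4}$, with $C_4$ so large that this supremum is less than $\theta/2$. The two values $D((1-\theta)f_S(z)+\theta w_l)$, for $l\in\{k,j\}$, differ by $\theta$. So one of them has absolute value at least $\theta/2$. For that $l$, the function $D(\hat f)$ has a constant nonzero sign on $B$ whenever $x_N\in B\cap\Omega_l$. Given $S$, this event has probability at least $c\delta^d/N$.

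*Step 3: counting.* Let $E_i(z)$ be the event that $x_i$ is the only one of the $N$ samples in $B(z,2h)$ and that $D(\hat f)$ has a constant nonzero sign on $B(z,\delta h)$. These $N$ events are disjoint and equally likely. By Step 2, their union has probability at least $c\delta^d\Pr(z\text{ is good})$.

On this union, the misclassified set $\mathcal M$ has volume at least $c(\delta h)^d$ in $B(z,\delta h)$. Fubini's theorem, the bound $\sigma(B(x,r))\le C_0r^{d-1}$ and (18) give

$$\mathbb E\,\mathrm{vol}(\mathcal M)\ge c(\delta h)^{1-d}\int_{\Gamma'}\mathbb E\,\mathrm{vol}\big(\mathcal M\cap B(z,\delta h)\big)\,d\sigma\ge c\,\delta^{d+1}h.$$

Since $p$ is bounded below, this proves (b). ∎

### A.6 ReLU Neural Tangent Kernels

We verify (3) by expanding the kernel at the diagonal, as Bietti & Bach (2021) do on the sphere. Encode $x$ as the unit vector

$$(2d)^{-1/2}\big(\sqrt d,\ \cos2\pi x_1,\ \sin2\pi x_1,\ \dots,\ \cos2\pi x_d,\ \sin2\pi x_d\big).$$

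Two inputs with difference $x$ have encodings at angle $\theta_0$, where $\cos\theta_0=(d+\sum_i\cos2\pi x_i)/(2d)\in[0,1]$. The NTK $\Theta_l$ with $l$ hidden layers obeys the standard recursion, starting from $\Theta_0=\cos\theta_0$:

$$\cos\theta_{l+1}=\frac{(\pi-\theta_l)\cos\theta_l+\sin\theta_l}{\pi},\qquad \Theta_{l+1}=\Big(1-\frac{\theta_l}\pi\Big)\Theta_l+\cos\theta_{l+1}.$$

This kernel is smooth for $x\neq0$. Near zero, $\theta_{l+1}$ is an analytic function of $\theta_l$ of the form $\theta_l+O(\theta_l^2)$. So for $l\ge1$, $\Theta_l$ is analytic in $\theta_0$ with a negative linear coefficient. Moreover, $\theta_0^2=c|x|^2+O(|x|^4)$ is analytic in $x$.

It follows that near zero, $\Theta_l$ is the sum of a smooth function, a term $-c'|x|$ with $c'>0$, and a remainder whose derivatives of order $n$ are $O(|x|^{3-n})$. Its Fourier coefficients are therefore $c''|\xi|^{-d-1}+O(|\xi|^{-d-3})$ with $c''>0$.

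Finally, $\Theta_l$ is a power series in $\cos\theta_0$ with nonnegative coefficients, infinitely many of them positive. Every power of $\cos\theta_0$ has nonnegative Fourier coefficients, and each fixed frequency appears in all sufficiently high powers. So all Fourier coefficients of $\Theta_l$ are positive, and $\Psi=c''/\mathcal F\Theta_l$ satisfies (3) with $s=(d+1)/2$.
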